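# The Critical Block Size of Stochastic Hard Thresholding for Graph-structured Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic hard thresholding reads one block of observations per iteration and passes only a sparse vector to the next. Its advantage over batch methods depends on how small the blocks can be. In this paper, we determine the critical block size, up to constants, for Gaussian regression on a grid with $p$ nodes. The signal lies on $s$ nodes in $g$ connected components, where $g\log p\ll s\le p^{c}$. The critical size is $\sqrt{sg\log p}$ on a path, $s/\sqrt{\log(s/(g\log p))}$ in the plane, and $s$ in three or more dimensions. Below it, every method that retains $k$ coordinates per iteration needs order $p^{1-\epsilon}/k$ iterations to reach a single node of the support. This holds for all projections and learning rates, and even without noise. Above it, a method with a new head step converges linearly.

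## 1 Introduction

Graph-structured sparse regression seeks a vector whose nonzero entries lie on a few connected pieces of a known graph. When the observations form $n$ blocks $(A_i,y_i)$ of $b$ rows each, the problem reads
$$\min_{x\in\mathcal M}\ F(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x):=\frac1{2b}\|A_ix-y_i\|^2. \tag{1}$$
Here $\mathcal M\subset\mathbb R^p$ consists of the vectors carried by at most $s$ nodes in at most $g$ components. Hegde et al. (2015; 2016) solve this problem with full gradients and approximate head and tail projections. On graphs of bounded degree, they need $O(s+g\log p)$ Gaussian observations.

Building on StoIHT (Nguyen et al., 2017), Zhou, Chen and Ying (2019) proposed GraphStoIHT, which reads one block per iteration and pays $O(bp)$ for a gradient. They prove linear convergence when $F$ has restricted strong convexity $\alpha$, each $f_i$ has restricted smoothness $\beta$, and $\alpha/\beta$ exceeds about $0.97$. This condition forces large blocks. On a support of size $s$, the Hessian of $f_i$ has rank at most $b$, and hence trace at most $b\beta$. The average of these traces is at least $s\alpha$, so $b\ge0.97s$. Their experiment on a planar grid also required $b\ge s$, and they suggest the singular block Hessian as a possible cause. Could a sharper analysis, better projections or larger supports make small blocks work?

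Two lines of work bear on this question. The first gives memory and communication lower bounds for noisy sparse regression (Steinhardt & Duchi, 2015; Braverman et al., 2016). The closest result to ours is that of Garg et al. (2026), who obtain memory bounds for planted detection problems from a pointwise bound on an averaged likelihood ratio. These works do not determine the effect of a graph model. The second line studies the detection of a path with constant positive mean in Gaussian noise (Arias-Castro et al., 2008; Chatterjee & Zeitouni, 2018). The planar bounds in those papers do not match, and regression requires arbitrary signs and amplitudes.

We answer the question on grids of every fixed dimension $D$. Our contributions are as follows:

- We prove a lower bound for all methods with a sparse state. Below an explicit block size $b_*$, no such method finds the support substantially faster than exhaustive search. The method may use exact real arithmetic, unlimited computation and repeated passes over the data.

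- We give an algorithm that converges linearly once $b$ is a constant multiple of $b_*$. The block size $s$ can therefore be improved polynomially on a path, and by the square root of a logarithm in the plane.

- For $D\ge3$, we show that GraphStoIHT already has the optimal block size. Up to a constant, each block must be as large as the entire data set that a batch method needs.

**Outline.** Section 2 defines the model and the class of methods. Section 3 describes the algorithm. Section 4 states the two bounds and their consequences, and Section 5 concludes. All proofs are in Appendix A.

## 2 Preliminary

**Notation.** We write $[p]=\{1,\dots,p\}$ and use $\|\cdot\|$ for the Euclidean norm. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. Constants $C,C_0,C_1,C_2$ depend only on $D$, and $C$ may change between occurrences. The squared Hellinger distance is $\mathsf h^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

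**Definition 1 (Grid model).** Let $\mathbb G$ be the grid $[L]^D$ with $p=L^D\ge3$ nodes, identified with $[p]$. Let $\mathbb M(s,g)$ be the family of sets of at most $s$ nodes that induce at most $g$ components. Put
$$\mathcal M=\{x:\operatorname{supp}(x)\subseteq S\text{ for some }S\in\mathbb M(s,g)\}.$$

This is the weighted graph model of Hegde et al. (2015) with unit weights and a non-binding budget. We write $\mathrm P$ for the Euclidean projection onto $\mathcal M$.

**Assumption 1.** We have $g\log p\le s\le p$. The entries of the matrices $A_i\in\mathbb R^{b\times p}$ are independent standard Gaussians, and $y_i=A_ix^*$ with $x^*\in\mathcal M$.

**Definition 2 ($k$-sparse method).** A method has a random seed, independent of $x^*$ and the data, which fixes block indices $\xi_1,\xi_2,\dots\in[n]$. Repetitions are allowed. Its *record* initially contains the seed and all labels. At iteration $t$, the method computes a list in $[p]^k$ from the record and the whole matrix $A_{\xi_t}$, by any measurable rule. The list and the listed columns of all blocks are added to the record. The iterate $x^t$ is any function of the record that is supported on coordinates listed so far.

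A list can also encode $k\log_2p$ bits of other information. GraphStoIHT starts at zero and performs
$$x^t=\big(x^{t-1}-\eta_t(\nabla f_{\xi_t}(x^{t-1}))_{H_t}\big)_{S_t},$$
where the head projection chooses $H_t$ and the tail projection chooses $S_t$. Suppose $|S_t|\le s_{\mathcal T}<p$. Listing $S_t$, $S_t\cap H_t$ and their two sizes makes $x^t$ a function of the record. So GraphStoIHT is $4s_{\mathcal T}$-sparse, whatever the projections and however large $H_t$ is.

**Definition 3 (Critical block size).** Put
$$\rho=\frac{s}{g\log p},\qquad \Lambda(R)=\sum_{1\le j\le R}j^{1-D},\qquad b_*=\frac{s}{\sqrt{\Lambda(\rho)}}.$$

The quantity $\Lambda(R)$ has the order of the effective resistance from the origin to distance $R$ in $\mathbb Z^D$.

Finally, let $\sigma=\lceil s/g\rceil$. A *$\sigma$-walk* is a sequence of $\sigma$ nodes in which consecutive nodes are equal or adjacent. Traversing a spanning tree of each component shows that
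$$\text{every set in }\mathbb M(2s,2g)\text{ is covered by at most }4s/\sigma+2g\le 6g\ \ \sigma\text{-walks}. \tag{2}$$

## 3 Algorithm: ScanStoIHT

The algorithm uses one local test at each node, supplied by Lemma 2 below. Near the boundary, the input of a test is padded with independent standard Gaussians. The constant $C_2$ is chosen sufficiently large.

> **Algorithm 1** ScanStoIHT
>
> 1. Set $x=0$.
> 2. **for** stage $j=1,2,\dots$ **do**
> 3. Read a new block $(A,y)$ and put $u=y-Ax$. Draw $\zeta\sim\mathcal N(0,I_p)$ and set $z=(A^\top u/\|u\|+\zeta)/\sqrt2$, with $z=\zeta$ if $u=0$.
> 4. Let $H$ be the set of nodes within distance $\sigma$ of a node whose test fires on $z$. If $|H|>C_2s^D$, set $H=\emptyset$.
> 5. Read $\lceil C_2s/b\rceil$ new blocks, one per iteration. Let $w_H$ be the average of their vectors $-(\nabla f_i(x))_H$.
> 6. Set $x\leftarrow\mathrm P(x+w_H)$.
> 7. **end for**

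Each stage has three steps:

- **Step 1:** Lines 3–4 use a single block to locate the residual coarsely.
- **Step 2:** Line 5 estimates the gradient in the located area.
- **Step 3:** Line 6 projects back onto the model.

A head projection selects the nodes on which the gradient is large. Step 1 only identifies the neighborhoods that contain signal, which takes fewer observations when $D\le2$.

**Complexity analysis.** Between blocks, the algorithm stores $x$, $H$ and a running sum on $H$. It is therefore $Cs^D$-sparse. A stage takes $O(1+s/b)$ iterations and $O(s+b)$ observations. Its purpose is to show that the lower bound is tight, and we make no claim about the running time of the tests or of $\mathrm P$.

## 4 Lower Bound and Convergence Analysis

We begin with the key lemma for the lower bound. It says that a rare event for one small block stays rare when a signal is planted.

**Lemma 1.** For every $D$ and $\epsilon\in(0,1)$, the following holds for all sufficiently small $c>0$. Suppose
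$$c^{-1}g\log p\le s\le p^c,\qquad b\le c\,b_*. \tag{3}$$
Then the grid can be partitioned into $N\ge p^{1-\epsilon/2}$ regions, each of which supports a random unit vector $x\in\mathcal M$ with this property. Let $X$ be a standard Gaussian matrix with $b$ rows and with columns indexed by the region, and let $y\sim\mathcal N(0,I_b)$, with $x,X,y$ independent. For every measurable $\phi$ with values in $[0,1]$,
$$\mathbb E\,\phi(X,Xx)\le3p^{\epsilon/4}\big(\mathbb E\,\phi(X,y)+1/p\big).$$

**Theorem 1.** For every $D$ and $\epsilon\in(0,1)$ there is $c>0$ such that the following holds under Assumption 1 and (3). There is a distribution of unit vectors $x^*\in\mathcal M$ such that, for all $n,k,T$ and every $k$-sparse method,
$$\Pr\big(\operatorname{supp}(x^t)\cap\operatorname{supp}(x^*)\ne\emptyset\text{ for some }t\le T\big)\le\frac{kT}{p^{1-\epsilon}}.$$

Until the two supports meet, $\|x^t-x^*\|\ge\|x^*\|$. The exponent is optimal up to $\epsilon$, because $\lceil p/k\rceil$ iterations suffice to list every coordinate.

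The next lemma provides the tests for Algorithm 1. It assumes nothing about the signs or the sizes of individual entries.

**Lemma 2.** Let $z\sim\mathcal N(\mu,I)$ be indexed by $\mathbb Z^D$. For each node $v$ there is a test that reads $z$ only within distance $C_1\sigma$ of $v$ and satisfies:

1. If $\mu$ vanishes within that distance, the test fires with probability at most $p^{-2}$.
2. If the range $S$ of some $\sigma$-walk from $v$ has $\|\mu_S\|^2\ge C_1\sigma/\sqrt{\Lambda(\rho)}$, the test fires with probability at least $1-p^{-2}$.

**Theorem 2.** Suppose Assumption 1 holds, $p\ge C$ and $b\ge Cb_*$. For every $x^*\in\mathcal M$, the vector $x^{(j)}$ produced by $j$ stages of Algorithm 1 satisfies
$$\mathbb E\|x^{(j)}-x^*\|\le2^{-j}\|x^*\|.$$

Thus a constant factor in $b$ changes the cost $kT$ of halving the error from $O(s^{D+1})$ to $\Omega(p^{1-\epsilon})$. Table 1 lists the three regimes.

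**Table 1.** Critical block sizes, up to constants.

| Grid | $b_*$ | Largest possible saving over $b=s$ |
|---|---|---|
| $D=1$ | $\sqrt{sg\log p}$ | $\sqrt\rho$ |
| $D=2$ | $s/\sqrt{\log 2\rho}$ | $\sqrt{\log 2\rho}$ |
| $D\ge3$ | $s$ | a constant |

The rank of a block Hessian is the same in all three rows, so it does not determine the threshold. What determines it is whether one block can locate the support. We now apply the results to the two losses studied by Zhou et al.

**Graph sparse linear regression.** For $D\ge3$, the two parts of the next corollary match.

**Corollary 1.** (a) Assume the hypotheses of Theorem 1. Run GraphStoIHT with any learning rate schedule, any head projection, and any tail projection that returns at most $s_{\mathcal T}$ nodes. Then some unit vector $x^*\in\mathcal M$ has
$$\mathbb E\|x^t-x^*\|\ge\tfrac12\qquad\text{for all }t\le p^{1-\epsilon}/(8s_{\mathcal T}).$$

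(b) Under Assumption 1, let $b\ge Cs$. Run GraphStoIHT with $\eta_t=1$, new blocks, an exact head projection over $\mathbb M(2s,2g)$, and the tail projection $\mathrm P$. Then $\mathbb E\|x^t-x^*\|\le2^{-t}\|x^*\|$.

**Graph logistic regression.** Noiseless labels can simulate any other labels, so the lower bound extends beyond least squares.

**Corollary 2.** Theorem 1 remains true when each label is generated from $\langle a,x^*\rangle$, where $a$ is its row, by any fixed randomized rule. Corollary 1(a) remains true for such labels and any differentiable loss $\sum\ell(\langle a,x\rangle,y)+\frac\lambda2\|x\|^2$. This includes noisy linear regression and regularized logistic regression.

## 5 Conclusion and Future Work

We have shown that the critical block size for sparse stochastic methods on a grid is $s/\sqrt{\Lambda(\rho)}$. The lower bound does not cover methods that store a dense vector, such as a full gradient for variance reduction. Below $b_*$, any fast method must carry information of that size.

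Several questions remain. For $D\le2$, we do not know whether unmodified GraphStoIHT attains $b_*$. Our planar test has very large constants and is not meant for practical use. It would also be interesting to know whether effective resistance governs the threshold on other graphs.

## A Proofs

We first prove three auxiliary lemmas. We then prove Lemma 1 and Theorem 1, followed by Lemma 2, Theorem 2 and the corollaries.

**Lemma 3 (Random trails).** Let $R$ be a power of two. There is a random set $S\subset\mathbb Z^D$, consisting of one point with first coordinate $t$ for each $t\in[R]$, such that:

1. $S\cup\{0,Re_1\}$ lies in a connected set of at most $C_0R$ nodes.
2. For an independent copy $S'$ and $0\le\theta\le1/(C_0\Lambda(R))$, we have $\mathbb Ee^{\theta|S\cap S'|}\le e^{C_0\theta\Lambda(R)}$.

*Proof.* Since $e^{\theta\nu}=\sum_m\binom\nu m(e^\theta-1)^m$, the second claim follows from
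$$\mathbb E\binom{|S\cap S'|}{m}\le(C\Lambda(R))^m\qquad(m\ge1). \tag{4}$$
For $D=1$, take $S=[R]$. For $D>3$, use a three-dimensional sublattice. So assume $D\in\{2,3\}$.

Let $J=1+\log_2R$. Give each dyadic interval $I\subseteq[R]$ an independent $\zeta_I\sim\mathcal N(0,I_{D-1})$, and define
$$Z(t)=\sum_I\omega_I\,|I\cap[t]|\,\zeta_I,\qquad \omega_I=\begin{cases}J^{-1/2},&D=2,\\ |I|^{-1/4},&D=3.\end{cases}$$
Put $S=\{(t,\lfloor Z(t)\rfloor):t\in[R]\}$. Join consecutive points by shortest paths, starting at $0$, and add the segment from $0$ to $Re_1$. The increments $Z(t)-Z(t-1)$ have bounded variance, so this connected set has expected size at most $CR$. We condition on its size being at most twice the mean. This gives the first claim, and multiplies the left side of (4) by at most $4$. It therefore suffices to prove (4) before conditioning.

Fix $0=t_0<t_1<\dots<t_m\le R$. Let $G_a=(t_{a-1},t_a]$ be the $a$-th gap and $\ell_a$ its length. Choose a dyadic interval $I_a\subseteq G_a$ with $|I_a|\ge\ell_a/4$. If $S$ and $S'$ meet at $t_1,\dots,t_m$, then each increment $\Delta_a$ of $Z-Z'$ over $G_a$ lies in $[-2,2]^{D-1}$. Let $\pi$ be the probability of the latter event. To bound it, we may replace $Z-Z'$ by $\sqrt2Z$, which has the same law.

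*Case $D=3$.* The vector $\zeta_{I_a}$ enters only $\Delta_a$, with coefficient $\sqrt2|I_a|^{3/4}$. Conditioning on the remaining variables gives $\pi\le\prod_aC\ell_a^{-3/2}$. Summing over the lengths proves (4).

*Case $D=2$.* Order the gaps by decreasing length, breaking ties by position. Let $a^-$ and $a^+$ be the nearest gaps to the left and right of $a$ that precede $a$ in this order, when they exist. The later of them in the order is the *parent* of $a$. Write $\ell_a^*$ for the length of the parent, with $\ell_a^*=R$ for the first gap, and put
$$h_a=1+\lfloor\log_2(\ell_a^*/\ell_a)\rfloor.$$

Consider the $h_a$ smallest dyadic intervals containing $I_a$. Each has length at most $\ell_a^*$, and their lengths sum to less than $2\ell_a^*$. Among the gaps preceding $a$, they can meet only $G_{a^-}$ and $G_{a^+}$.

Define a direction $v$ in the space of the variables $\zeta_I$. Its coordinates on these $h_a$ intervals equal $1$. Its coordinates on $I_{a^\pm}$ are chosen to cancel the resulting changes in $\Delta_{a^\pm}$, and its other coordinates vanish. The cancelling coordinates lie in $[-8,0]$, because $2\ell_a^*\le8|I_{a^\pm}|$. Hence $\|v\|^2\le129h_a$.

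Moving along $v$ leaves every preceding increment fixed, and changes $\Delta_a$ at rate at least $h_a\ell_a/(4\sqrt J)$. Condition on the component of $\zeta$ orthogonal to $v$. This determines the preceding increments, and leaves $\Delta_a$ Gaussian with standard deviation at least $C^{-1}\ell_a\sqrt{h_a/J}$. Treating the gaps in order, we obtain
$$\pi\le\prod_{a=1}^m\frac{C\sqrt J}{\ell_a\sqrt{h_a}}.$$

The parent relation is the Cartesian tree of the lengths, a binary tree whose left-to-right order is $1,\dots,m$. There are at most $4^m$ such trees. For a fixed tree, sum over the lengths from the leaves to the root, using
$$\sum_{\ell\le\ell^*}\frac1{\ell\sqrt{1+\lfloor\log_2(\ell^*/\ell)\rfloor}}\le\sum_{h=1}^J\frac2{\sqrt h}\le4\sqrt J\qquad(\ell^*\le R).$$
The total is at most $(CJ)^m$. Since $J\le C\Lambda(R)$, this proves (4). ∎

**Remark 1.** Random paths with few intersections were introduced by Benjamini et al. (1998), who treat $D=3$. Randomizing the slope at every scale is an idea of Häggström and Mossel (1998), used for detection by Arias-Castro et al. (2008). The factor $\sqrt{h_a}$ above is what gives $\log R$ in the plane. Our slopes are unbounded, so the lemma does not address their directed paths.

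**Lemma 4 (A planar statistic).** Let $J$ be a sufficiently large power of two. Let $d$ be the power of two with $2\log_2J\le d<4\log_2J$, and put $\tau=100^d$. There are a power of two $R\le16^J$ and a polynomial $W$, in variables indexed by a dyadic square $Q$ of side $R$, with the following properties for $z\sim\mathcal N(\mu,I)$.

1. If $\mu_Q=0$, then $\Pr(|W(z)|\ge\tau)\le\tau^{-2}$.
2. Let $\ell\ge R$. Suppose $S\subseteq Q$ meets at most $\ell/a$ dyadic squares of side $a$, for every power of two $a\le R$. If $\|\mu_S\|^2\ge10^6\ell/\sqrt J$, then $\Pr(|W(z)|\ge\tau)\ge9^{-d}/2$.

*Proof.* We use Gaussian hypercontractivity (Janson, 1997, Chapter 5): a polynomial $U$ of degree at most $d$ in independent Gaussians satisfies
$$\mathbb EU^4\le9^d(\mathbb EU^2)^2. \tag{5}$$

*Construction.* Write $d=2^{K+1}$ and $J_i=J2^{-i}$. Put $R_0=1$, $R_{i+1}=4^{J_i}R_i$ and $R=R_K\le16^J$. A square of *level $i$* is a dyadic square of side $R_i$. At level $0$, let $W_u=(z_u^2-1)/\sqrt2$. For a square $u'$ of level $i+1$, let
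$$W_{u'}=\frac1{Z_i}\sum_{j=J_i+1}^{2J_i}2^{-j}\sum_{B}\Big[\Big(\sum_{u\subset B}W_u\Big)^2-4^j\Big].$$
Here $B$ ranges over the dyadic squares of side $2^jR_i$ in $u'$, and $u$ ranges over the squares of level $i$. The number $Z_i>0$ makes the variance equal to $1$ when $\mu=0$. The mean is then $0$. We take $W=W_Q$, which has degree at most $d$. Chebyshev's inequality gives the first claim.

*Normalization.* Write $Z_iW_{u'}=\sum_{u,v}\kappa_{uv}(W_uW_v-\delta_{uv})$. There are $16^{J_i}$ indices $u$, and each satisfies
$$\kappa_{uu}\le2^{-J_i},\qquad \sum_v\kappa_{uv}^2\le\sum_{j}4^j(2\cdot2^{-j})^2=4J_i.$$
Independence and (5) give $Z_i^2\le16^{J_i}(8J_i+4^{-J_i}9^d)$. Since $J_i\ge J/d$, we have $9^d\le4^{J_i}$ for large $J$. Therefore
$$Z_i\le3\sqrt{J_i}\,R_{i+1}/R_i. \tag{6}$$

*Means.* Each $W_u$ is even in every variable, so we may assume $\mu\ge0$. Products of Hermite polynomials have nonnegative Hermite coefficients. By induction, so does every $W_u$, because the subtraction removes exactly the constant term. The identity
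$$\mathrm{He}_a(\mu+\zeta)=\sum_l\binom al\mu^{a-l}\mathrm{He}_l(\zeta)$$
shows that a shift by $\mu\ge0$ can only increase these coefficients. Hence $\mathbb EW_u\ge0$ and $\operatorname{Var}W_u\ge1$. By independence, each bracket in the definition of $W_{u'}$ has mean at least $(\sum_{u\subset B}\mathbb EW_u)^2$.

Let $M_i$ be the sum of $\mathbb EW_u$ over the squares of level $i$ that meet $S$. At most $\ell/(2^jR_i)$ squares $B$ of side $2^jR_i$ meet $S$. The Cauchy–Schwarz inequality gives
$$M_{i+1}\ge\frac1{Z_i}\sum_j2^{-j}\,\frac{2^jR_i}{\ell}M_i^2=\frac{J_iR_iM_i^2}{Z_i\ell}.$$
Set $a_i=\sqrt{J_i}R_iM_i/(5\ell)$. By (6), $a_{i+1}\ge\frac{25}{15\sqrt2}a_i^2\ge a_i^2$. Since $M_0=\|\mu_S\|^2/\sqrt2$, the hypothesis gives $a_0\ge200^2$. Thus $a_K\ge200^d$, and
$$\mathbb EW=M_K\ge5\cdot200^d/\sqrt J\ge2\tau.$$
The Paley–Zygmund inequality and (5) now yield
$$\Pr(|W|\ge\tau)\ge\Pr\big(W^2\ge\tfrac14\mathbb EW^2\big)\ge\tfrac9{16}9^{-d}.\qquad∎$$

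**Remark 2.** Iterating quadratic forms across scales is the method of Chatterjee and Zeitouni (2018). Hermite positivity and the Paley–Zygmund step let us handle arbitrary amplitudes and shapes, without an upper bound on the variance under the signal.

**Lemma 5 (Jayram, 2009).** Suppose the probability measures $(P_I)_{I\subseteq[n]}$ satisfy $\mathsf h(P_I,P_{I'})=\mathsf h(P_\emptyset,P_{I\cup I'})$ for disjoint $I,I'$. Then
$$\mathsf h^2(P_\emptyset,P_{[n]})\le4\sum_i\mathsf h^2(P_\emptyset,P_{\{i\}}).$$

*Proof.* Start with the singletons, and add empty sets until their number is a power of two. Since $\mathsf h$ is a Hilbert space distance, disjoint sets $I_1,\dots,I_m$ satisfy
$$\sum_{a<a'}\mathsf h^2(P_{I_a},P_{I_{a'}})\le m\sum_a\mathsf h^2(P_\emptyset,P_{I_a}).$$
A random perfect matching contains each pair with probability $1/(m-1)$. So merging along some matching multiplies $\sum_a\mathsf h^2(P_\emptyset,P_{I_a})$ by at most $m/(m-1)$. Repeat, and use $\prod_{l\ge1}(1-2^{-l})^{-1}<4$. ∎

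### Proof of Lemma 1

When $c$ is small, (3) forces $s$, $p$ and $\rho$ to be large.

*The prior.* The grid contains at least $p/(6s)^D$ disjoint boxes of side $2s+1$. Put $h=\lceil p^{\epsilon/4}\rceil$. Form regions from $g$ groups of $h$ boxes each, and add all leftover nodes to one region. For small $c$ there are at least $p^{1-\epsilon/2}$ regions.

Let $R$ be the power of two in $[\rho,2\rho)$, and put $q=\lfloor s/(C_0gR)\rfloor$. Then $1\le q\le\log p$ and $\Lambda(R)\le3\Lambda(\rho)$. In each group, choose a uniformly random box. Place $q$ independent sets from Lemma 3 in it, translated to the center plus $0,Re_1,\dots,(q-1)Re_1$. They lie in a connected set that contains the center and has at most $s/g$ nodes, so they stay in the box.

Let $S$ be the union over the groups, with all choices independent. It has $s'=gqR\ge s/(2C_0)$ points. Given $S$, let $x$ be uniform on the unit sphere of $\mathbb R^S$. Then $x\in\mathcal M$.

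Put $m=\lceil4/\epsilon\rceil$. Let $x_1,\dots,x_m$ be independent copies of $x$, with supports $S_a$ and Gram matrix $G$. We claim that
$$\mathbb E(\det G)^{-b}\le e,\qquad\text{and}\qquad \mathbb Ee^{t\langle x_1,x_2\rangle}\le e\quad\text{for }0\le t\le m^2(2b+4\log p). \tag{7}$$

*The determinant.* It is the product of the squared distances from each $x_a$ to the span of the preceding vectors. Condition on those vectors and on $S_a$. The space $\mathbb R^{S_a}$ contains a subspace of dimension $s'-m$ orthogonal to that span. The squared distance is at least the squared norm $B$ of the projection of $x_a$ onto this subspace. Multiplying $B$ by an independent $\chi^2_{s'}$ variable gives a $\chi^2_{s'-m}$ variable, so
$$\mathbb EB^{-b}=\prod_{l=1}^b\frac{s'-2l}{s'-m-2l}\le e^{2mb/s'}\le e^{1/m}.$$
Here we used $b\le cs$ with $c$ small. Multiplying the $m$ conditional bounds proves the first part of (7).

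*The overlap.* Since $\Lambda(\rho)\le\rho$, we have $\log p\le s/\rho\le\sqrt c\,b_*$. Hence $t\le6m^2\sqrt c\,b_*$. For small $c$, the number $\theta=(t/s')^2$ satisfies $C_0\theta\Lambda(R)\le\epsilon/8$.

Condition on $S_1,S_2$, and put $\nu=|S_1\cap S_2|$. A uniform unit vector in $\mathbb R^{s'}$ is sub-Gaussian with variance proxy $1/s'$. Using this fact and then Jensen's inequality with an independent $\chi^2_{s'}$ variable,
$$\mathbb Ee^{t\langle x_1,x_2\rangle}\le\mathbb E\exp\big(\tfrac12\theta s'\|(x_1)_{S_1\cap S_2}\|^2\big)\le\mathbb Ee^{\theta\chi^2_\nu/2}=(1-\theta)^{-\nu/2}\le e^{\theta\nu}.$$
In each group, the two copies choose the same box with probability $1/h$. Lemma 3 therefore gives
$$\mathbb Ee^{\theta\nu}\le(1+e^{q\epsilon/8}/h)^g\le\exp(gp^{-\epsilon/8})\le e.$$
This proves (7).

*The likelihood ratio.* Let $\gamma$ be the law of $X$. The vector $Xx$ is standard Gaussian and independent of $x$. Given $x$ and $Xx=y$, the rows $X_l$ are independent with laws $\mathcal N(y_lx,I-xx^\top)$. Let $\gamma_y$ be the average of this law over $x$.

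Fix $y$ with $\|y\|^2\le2b+4\log p$. For $0<\lambda<1$, replace the row laws by $\mathcal N(\lambda y_lx,I-\lambda^2xx^\top)$. By Bayes' rule, the resulting density with respect to $\gamma$ is
$$L_x(X)=\prod_{l=1}^b\frac{\varphi_{1-\lambda^2}(y_l-\lambda\langle X_l,x\rangle)}{\varphi_1(y_l)},$$
where $\varphi_\Sigma$ denotes the density of $\mathcal N(0,\Sigma)$. With $G_\lambda=\lambda^2G+(1-\lambda^2)I$,
$$\int\prod_aL_{x_a}\,d\gamma=\prod_l\frac{\varphi_{G_\lambda}(y_l\mathbf 1)}{\varphi_1(y_l)^m}=(\det G_\lambda)^{-b/2}\exp\Big(\frac{\|y\|^2}2\big(m-\mathbf 1^\top G_\lambda^{-1}\mathbf 1\big)\Big).$$
Concavity of $\log\det$ and $\det G\le1$ give $\det G_\lambda\ge\det G$. Also $G_\lambda^{-1}\succeq2I-G_\lambda$. So the last expression is at most
$$(\det G)^{-b/2}\exp\Big(\lambda^2\|y\|^2\sum_{a<a'}\langle x_a,x_{a'}\rangle\Big).$$
Average over the $x_a$. Apply Cauchy–Schwarz, then Hölder's inequality over the $\binom m2$ pairs, and then (7) with $t=m(m-1)\lambda^2\|y\|^2$. This gives $\int(\mathbb E_xL_x)^m\,d\gamma\le e$.

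As $\lambda\to1$, the averaged laws converge weakly to $\gamma_y$. Balls of $L^m(\gamma)$ are weakly compact, so $\gamma_y$ has a density whose $L^m(\gamma)$ norm is at most $2$.

*Conclusion.* A Chernoff bound gives $\Pr(\|y\|^2>2b+4\log p)\le1/p$. Put $a=\mathbb E\phi(X,y)$. Hölder's and Jensen's inequalities yield
$$\mathbb E\phi(X,Xx)\le1/p+2a^{1-1/m}\le3p^{1/m}(a+1/p).\qquad∎$$

### Proof of Theorem 1

Choose a uniformly random region from Lemma 1, and draw $x^*$ from its prior. Fix the seed of the method. Let $X_{ij}$ be the columns of $A_i$ in region $j$. Under the *null law*, all labels and matrix entries are independent standard Gaussians.

For the analysis, we enlarge the record. Whenever a list meets unopened regions, we *open* them one at a time, in increasing order, by adding their columns from all blocks. After iteration $T$, we open the remaining regions in the same way. The lists are unchanged.

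Let $V_j$ be the record just before region $j$ is opened. Let $E_j$ be the event that one of the $T$ lists meets region $j$. It is determined by $V_j$, and at most $kT$ of these events occur.

*Step 1: information.* Under the null law,
$$\sum_{i,j}I(X_{ij};V_j)\le kT\log p. \tag{8}$$
To see this, track the Kullback–Leibler divergence of the conditional law of the unopened columns, given the record, from the standard Gaussian law. It starts and ends at zero. The record always determines which of the $T+N$ operations comes next.

Adding a list raises the divergence, in conditional expectation, by a mutual information that is at most $k\log p$. By the chain rule, opening region $j$ lowers it, in conditional expectation, by the divergence of the conditional law of $(X_{ij})_i$ given $V_j$. Summing over the operations gives $\sum_jI((X_{ij})_i;V_j)\le kT\log p$. The $X_{ij}$ are independent, so (8) follows.

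*Step 2: reduction to one block.* Fix $j$ and a unit vector $x$ supported in region $j$. For $I\subseteq[n]$, let $P_I$ be the law of $V_j$ when $y_i=A_ix$ for $i\in I$ and the other labels are independent standard Gaussians.

Fix the sequence of lists in $V_j$. It determines the regions opened before $j$. For every $I$, the labels and the columns of those regions are jointly standard Gaussian. Given them, the remaining parts of the blocks are independent, and the law of the $i$-th part depends on $I$ only through whether $i\in I$. The event that the method produces the fixed lists is an intersection of one condition on each block.

Consequently, $P_I$ has a density of the form $\prod_iq_i(\cdot,\mathbf 1\{i\in I\})$ with respect to a measure that does not depend on $I$. For disjoint $I,I'$, the densities satisfy $dP_I\,dP_{I'}=dP_\emptyset\,dP_{I\cup I'}$, so Lemma 5 applies. Since $\sqrt{P(E)}\le\sqrt{Q(E)}+\sqrt2\,\mathsf h(P,Q)$ for every event $E$,
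$$P_{[n]}(E_j)\le2P_\emptyset(E_j)+16\sum_i\mathsf h^2(P_\emptyset,P_{\{i\}}). \tag{9}$$
Blocks that are never read contribute zero, so the sum has at most $T$ terms.

*Step 3: one block.* Let $Q_{X,y}$ be the law of $V_j$ when $(X_{ij},y_i)=(X,y)$ and all other inputs follow the null law. Let $Q_y$ be its average over a standard Gaussian $X$. Put $\phi(X,y)=\mathsf h^2(Q_{X,y},Q_y)$, which does not depend on $x$.

Joint convexity gives $\mathsf h^2(P_{\{i\}},P_\emptyset)\le\mathbb E_X\phi(X,Xx)$. Since $\mathsf h^2$ is at most the Kullback–Leibler divergence,
$$\mathbb E\phi(X,y)\le I(X_{ij};V_j\mid y_i)=I(X_{ij};V_j).$$
Lemma 1 now gives
$$\mathbb E_x\,\mathsf h^2(P_\emptyset,P_{\{i\}})\le3p^{\epsilon/4}\big(I(X_{ij};V_j)+1/p\big).$$

Average (9) over $x$ and $j$, and use (8). For large $p$, the probability that a list meets the region of $x^*$ is at most
$$\frac{2kT}N+48p^{\epsilon/4}\Big(\frac{kT\log p}N+\frac Tp\Big)\le\frac{kT}{p^{1-\epsilon}}.$$
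Every iterate is supported on listed coordinates, which proves the theorem. ∎

**Remark 3.** Steps 2 and 3 follow the distributed data processing method of Braverman et al. (2016), in the averaged form of Garg et al. (2026). The product identity is the cut-and-paste property of Bar-Yossef et al. (2004). Opening regions is what accommodates real-valued iterates. The likelihood calculation in Lemma 1 extends a standard second-moment computation (see Reeves et al., 2019) to higher moments.

### Proof of Lemma 2

For a set $U$ of nodes and $0\le\lambda\le1/4$, the chi-square moment generating function gives
$$\mathbb Ee^{\lambda(\|z_U\|^2-|U|)}\le e^{2\lambda^2|U|}\ \text{ if }\mu_U=0,\qquad \mathbb Ee^{-\lambda(\|z_U\|^2-|U|)}\le e^{\lambda^2|U|-2\lambda\|\mu_U\|^2/3}. \tag{10}$$
Recall that $\sigma\ge\rho\log p\ge\log p$.

*Case $D=1$.* Let $U$ be the interval of nodes at distance less than $\sigma$ from $v$. Fire if $\|z_U\|^2-|U|\ge12\sqrt{\sigma\log p}$. Both claims follow from (10) with $\lambda=\frac14\sqrt{(\log p)/\sigma}$, because $\sigma/\sqrt{\Lambda(\rho)}\ge\sqrt{\sigma\log p}$.

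*Case $D\ge3$, or $D=2$ with $\rho$ bounded.* Here $\Lambda(\rho)$ is bounded. Fire if the range $U$ of some $\sigma$-walk from $v$ has $\|z_U\|^2-|U|\ge C\sigma$. There are at most $(2D+1)^\sigma$ such walks. Both claims follow from (10) with $\lambda=1/4$ and a union bound.

*Case $D=2$ with $\rho$ large.* Let $J$ be the largest power of two with $16^J\le\sqrt\rho$, so that $\Lambda(\rho)\le CJ$. Take $d,\tau,R$ from Lemma 4. As $\rho\to\infty$, we have $d\to\infty$ and $\tau=\rho^{o(1)}$. In particular, $\tau R\le\sigma$.

Call a dyadic square of side $R$ a *cell*. Give each cell $Q$ the score
$$Y_Q=\max\Big\{\mathbf 1\{|W_Q|\ge\tau\},\ \frac{\|z_Q\|^2-R^2}{4R}-2\log\tau\Big\},$$
where $W_Q$ is the statistic of Lemma 4. The scores are independent and nonnegative.

Group the cells into square tiles of side $\tau R$, and put $m=\lceil\sigma/(\tau R)\rceil$. Take a sequence of $m$ tiles that starts at the tile of $v$, with consecutive tiles equal or touching, possibly at a corner. Adding all tiles that touch the sequence gives a *corridor*. There are at most $9^m$ corridors. Each has at most $9m\tau^2$ cells and lies within distance $C\sigma$ of $v$. Sampling a $\sigma$-walk from $v$ every $\tau R$ steps shows that it lies in a corridor.

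The test fires if some corridor has total score at least
$$\Gamma=\tfrac12\,20^{-d}\sigma/R.$$
For large $\rho$ we have $\Gamma\ge120\log p$ and $30m\le30+60\cdot5^{-d}\Gamma\le\Gamma/2$.

*First claim.* If $\mu_Q=0$, Lemma 4 and (10) give
$$\mathbb Ee^{Y_Q}\le1+(e-1)\tau^{-2}+e^{1/8}\tau^{-2}\le1+3\tau^{-2}.$$
So the test fires with probability at most $9^me^{27m-\Gamma}\le e^{-\Gamma/2}\le p^{-2}$.

*Second claim.* Cut the walk into at most $2\sigma/R$ stretches of at most $R$ nodes. Let $n_Q$ be the number of stretches that meet $Q$, and put $\ell_Q=4Rn_Q$. Any $a$ consecutive nodes of a walk meet at most four dyadic squares of side $a$. Hence $\sum_Q\ell_Q\le32\sigma$, and $S\cap Q$ meets at most $\ell_Q/a$ dyadic squares of side $a\le R$.

Write $M_Q=\|\mu_{S\cap Q}\|^2$. Call a cell *good* if it meets $S$ and $M_Q\ge10^6\ell_Q/\sqrt J$. For large $C_1$, the good cells satisfy
$$\sum_{Q\text{ good}}M_Q\ge\sigma/\sqrt J\ge2^{-d}\sigma.$$
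For a good cell, Lemma 4 and (10) give
$$\mathbb Ee^{-Y_Q}\le\min\big\{e^{-9^{-d}/4},\ \tau^2e^{1/16-M_Q/(6R)}\big\}\le\exp(-10^{-d}M_Q/R).$$
To check the last inequality, first suppose $M_Q/R\ge36\log\tau$. Then the second term is at most $e^{-M_Q/(12R)}$. Otherwise use the first term, together with $144\cdot9^d\log\tau\le10^d$, which holds for large $d$.

The total score $Y$ of a corridor containing $S$ therefore satisfies $\mathbb Ee^{-Y}\le e^{-2\Gamma}$. Thus $\Pr(Y<\Gamma)\le e^{-\Gamma}\le p^{-2}$. ∎

### Proof of Theorem 2

Condition on the vector $x\in\mathcal M$ at the start of a stage, and put $r=x^*-x$. If $r=0$, the stage leaves $x$ unchanged. Otherwise let $\hat r=r/\|r\|$. For a standard Gaussian matrix $A$ with $m$ rows, conditioning on $Ar$ gives
$$\frac{A^\top Ar}{\|Ar\|}=\chi\hat r+\zeta^\perp,\qquad \chi^2\sim\chi^2_m,\quad\zeta^\perp\sim\mathcal N(0,I-\hat r\hat r^\top), \tag{11}$$
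with $\chi$ and $\zeta^\perp$ independent.

*The scan.* Apply (11) with $m=b$. Given $\chi$, the vector $z$ has law $\mathcal N(\mu,I-\frac12\hat r\hat r^\top)$, where $\mu=\chi\hat r/\sqrt2$. Its density is at most $\sqrt2$ times that of $\mathcal N(\mu,I)$.

By (2), at most $6g$ $\sigma$-walks cover $\operatorname{supp}(r)$. By Lemma 2, outside an event of probability at most $\sqrt2(p+6g)/p^2\le10/p$, two things hold:

- Every firing node is within distance $C_1\sigma$ of these walks. Hence $|H|\le Cg\sigma^D\le C_2s^D$, and $H$ is not discarded.
- Each of these walks that meets the energy threshold of Lemma 2 is contained in $H$.

In that case $\|\mu_{H^c}\|^2\le6gC_1\sigma/\sqrt{\Lambda(\rho)}\le12C_1b_*$. Since $\mathbb E\chi^{-2}=1/(b-2)$,
$$\mathbb E\|r_{H^c}\|^2\le\Big(\frac{24C_1b_*}{b-2}+\frac{10}p\Big)\|r\|^2\le\frac{\|r\|^2}{64}.$$

*The gradient.* Let $A$ collect the $m\ge C_2s$ rows read in Line 5. Put $w=A^\top Ar/m$ and
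$$\delta=\max_{U\in\mathbb M(2s,2g)}\|(w-r)_U\|.$$
By (11), $w-r=(\chi^2/m-1)r+\chi\|r\|\zeta^\perp/m$. By (2), each $U$ lies in one of at most $(p(2D+1)^\sigma)^{6g}\le e^{Cs}$ sets of size at most $12s$. Gaussian concentration then gives $\mathbb E\max_U\|\zeta^\perp_U\|\le C\sqrt s$, so
$$\mathbb E\delta\le C\sqrt{s/m}\,\|r\|. \tag{12}$$
For large $C_2$, this is at most $\|r\|/8$.

*The projection.* Put $v=x+w_H$ and $x^+=\mathrm P(v)$. From $\|x^+-v\|\le\|x^*-v\|$ we obtain $\|x^+-x^*\|^2\le2\langle v-x^*,x^+-x^*\rangle$. The vector $x^+-x^*$ is supported in a member of $\mathbb M(2s,2g)$, and $v-x^*=(w-r)_H-r_{H^c}$. Hence
$$\|x^+-x^*\|\le2\delta+2\|r_{H^c}\|. \tag{13}$$
Taking expectations gives $\mathbb E\|x^+-x^*\|\le\|r\|/2$. Iterating over the stages proves the theorem. ∎

### Proofs of the corollaries

*Corollary 1(a).* Apply Theorem 1 with $k=4s_{\mathcal T}$ and $T=\lfloor p^{1-\epsilon}/(8s_{\mathcal T})\rfloor$. For some unit $x^*$, with probability at least $1/2$, no iterate up to time $T$ meets its support. On that event, every error is at least $1$.

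*Corollary 1(b).* Define $r,w,\delta$ as above with $m=b$, and let $U\in\mathbb M(2s,2g)$ contain $\operatorname{supp}(r)$. The exact head set $H$ satisfies $\|w_H\|\ge\|w_U\|$. Thus
$$\|r_{H^c}\|\le\|w_{U\setminus H}\|+\delta\le\|w_{H\setminus U}\|+\delta\le2\delta.$$
By (13) and (12), $\mathbb E\|x^+-x^*\|\le6\,\mathbb E\delta\le\|r\|/2$ when $b\ge Cs$.

*Corollary 2.* A method that holds the noiseless labels can generate the other labels from its seed. For the stated losses, the gradient on $S_t\cap H_t$ depends only on $x^{t-1}$, the labels, and the columns in $S_t\cup\operatorname{supp}(x^{t-1})$. So GraphStoIHT remains $4s_{\mathcal T}$-sparse, and Theorem 1 applies. ∎
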